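# High-Accuracy Distributed Convex Optimization with Almost Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient methods minimize a Lipschitz convex function on $\mathbb R^d$ while storing only a few vectors, but need $\mathrm{poly}(1/\epsilon)$ steps. Cutting-plane methods need $O(d\log(d/\epsilon))$ steps, but store a $d\times d$ matrix. We show that the matrix can be avoided. For every $\gamma>0$, we give a randomized algorithm with $\tilde O(d^{1+\gamma})$ bits of memory which reaches accuracy $\epsilon$ after $(d\log(1/\epsilon))^{O(\log\log(1/\epsilon))}$ function evaluations. It runs on any number of machines, with the same bound on the number of rounds and with messages of $\tilde O(d)$ bits. In particular, the known $\mathrm{poly}(1/\epsilon)$ lower bounds for memory-constrained feasibility problems do not extend to convex optimization.

## 1 Introduction

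Suppose that $m$ machines hold convex Lipschitz functions $F_1,\dots,F_m$ on the unit ball of $\mathbb R^d$, and wish to solve

$$\min_{\|x\|\le1}F(x),\qquad F(x)=\frac1m\sum_{i=1}^mF_i(x),\tag{1}$$

to accuracy $\epsilon$. Arjevani and Shamir [1] studied this problem in the large-scale regime, where machines can afford vectors but not $d\times d$ matrices. They proved that $\Omega(1/\epsilon)$ rounds are needed if the algorithm obeys a span assumption and the dimension is large enough. They asked what remains true without such an assumption, and what is achievable with limited local resources.

When $1/\epsilon$ is much larger than $d$, a limit on message size cannot force a polynomial dependence on $1/\epsilon$. One machine can run a cutting-plane method [17] and finish in $O(d\log(d/\epsilon))$ rounds. However, that machine then holds a $d\times d$ matrix, which is the kind of object the model was meant to exclude. This leaves a basic question: *if matrices can be neither sent nor stored, must the cost be polynomial in $1/\epsilon$?*

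The question is nontrivial even for one machine with oracle access to $F$. There it is part of the open problem of Woodworth and Srebro [2] on the trade-off between memory and queries. The available evidence pointed to a positive answer: for the closely related feasibility problem, almost linear memory does force $\mathrm{poly}(1/\epsilon)$ queries [8].

We show that for optimization the answer is negative. Our results are as follows:

- For every $\gamma>0$, problem (1) can be solved with $\tilde O(d^{1+\gamma})$ bits of memory in $(d\log(1/\epsilon))^{O(\log\log(1/\epsilon))}$ rounds. The algorithm uses only function values, and assumes neither smoothness nor strong convexity (Theorem 1).
- Under memory constraints, optimization is therefore superpolynomially easier than feasibility (Corollary 1).
- The main tool is a way of using the function itself as storage. We show how to find a single point such that gradients at a prescribed set of offsets from it carry a large part of a preconditioner (Theorem 2). The preconditioner is recomputed from these points whenever it is needed.

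We do not obtain a polynomial number of rounds. The factor $\log\log(1/\epsilon)$ in the exponent remains, as does the factor $d^\gamma$ in the memory.

### Related Work

Marsden et al. [3] proved that the optimal query complexity cannot be attained with linear memory. Their trade-off was strengthened in [4, 5, 6]. As far as we know, all such query lower bounds for optimization are polynomial in $d$, so they are consistent with our result.

Much stronger bounds hold for finding a point in a convex set which contains an $\epsilon$-ball, given an adversarial separation oracle. Blanchard [8] proved that for $a\in[0,1/4]$ and $\epsilon\ge e^{-d^{o(1)}}$, a randomized algorithm needs either $d^{1+a}$ bits or $d^{-2a}\epsilon^{-2(1-4a)+o(1)}$ queries. Yu and Blanchard [9] obtain exponential trade-offs for this problem at high accuracy.

On the algorithmic side, the recursive cutting-plane method of [7] uses $O((d^2/p)\log(1/\epsilon))$ bits and $O((d/p)\log(1/\epsilon))^p$ queries. With $d^{2-c}$ bits, every previous general method we know of has a query bound that is polynomial in $1/\epsilon$ or exponential in $d^c$. Explicitly given linear systems can be solved in almost linear space and polynomial time [10], and we use an elementary version of this fact.

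Several other ingredients are known: averaging over Gaussian shifts [12], subgradients from finite differences [11], the method of centers [14], rounding a body by repeatedly finding a far point (see [13]), and Newman's reduction of randomness [16]. Lemma 1 is a quantitative form of the classical fact that a convex function has few points with a two-dimensional subdifferential [15].

## 2 Notation and Framework

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\|v\|_Q^2=v^\top Qv$. Logarithms are in base 2. A vector $c$ is a $\zeta$-subgradient of $g$ at $p$ if $g(w)\ge g(p)+\langle c,w-p\rangle-\zeta$ for all $w$. In the proofs, $O(\cdot)$ hides only absolute constants.

Each $F_i$ is convex and $1$-Lipschitz on $\mathcal B$, and is normalized so that $F_i(0)=0$. We assume $d\ge2$ and $\epsilon\le1/2$.

Memory is measured as in [2]. An algorithm with $S$ bits of memory keeps an $S$-bit state. In each step it chooses a query point from the state, receives the function value there, and updates the state. The maps which perform these steps are unrestricted. Any random bits that the algorithm wishes to reuse must be kept in the state.

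Such an algorithm gives a distributed protocol. A designated machine broadcasts the query point, every machine replies with its rounded local value, and the replies are averaged. One query costs two rounds, and the other machines remember nothing between queries.

## 3 An Algorithm with Almost Linear Memory

**Theorem 1.** *Let $\gamma\in(0,1]$ and $\Lambda=\log\big(2+\frac{\log(1/\epsilon)}{\log d}\big)$. There are a constant $C_\gamma=2^{O(1/\gamma)}$ and a randomized algorithm which, with probability at least $2/3$, returns $\hat x\in\mathcal B$ with $F(\hat x)-\min_{\mathcal B}F\le\epsilon$, using*

$$C_\gamma\,\Lambda\,d^{1+\gamma}\log(d/\epsilon)\ \text{ bits of memory}\qquad\text{and}\qquad\big(d\log(1/\epsilon)\big)^{C_\gamma\Lambda}\ \text{ value queries.}$$

*For any number of machines, the same bounds hold for the memory and the number of rounds of a protocol for (1) whose messages have at most $C_\gamma d\log(d/\epsilon)$ bits.*

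A few special cases show the size of the gain.

- If $\epsilon=d^{-k}$ with $k\ge2$, and $d\ge k$, the subgradient method makes $d^{2k}$ queries and our algorithm makes $d^{O_\gamma(\log k)}$.
- If $\epsilon=2^{-d^c}$ for a small $c>0$, the memory is $d^{1+\gamma+c+o(1)}$ and the number of queries is $d^{O_\gamma(\log d)}$. The earlier bounds at this memory size are exponential in a power of $d$.
- Taking $\gamma=1/\log\log d$ gives memory $\tilde O(d^{1+o(1)})$, with a number of queries quasi-polynomial in $d$ and $\log(1/\epsilon)$.

There is no conflict with [1], where the dimension grows with $1/\epsilon$. The constants are large, and we make no claim of practicality. Combining Theorem 1 with the bound of [8] quoted above gives a separation.

**Corollary 1.** *Let $\epsilon=d^{-\log d}$, and allow fewer than $d^{1.1}$ bits of memory. For large $d$, convex optimization can be solved with $d^{O(\log\log d)}$ queries, while the feasibility problem requires $d^{\Omega(\log d)}$.*

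The proof of Theorem 1 is in the appendix, and is organized as follows. The subgradient method is slow at high accuracy because level sets can be very elongated. It therefore suffices to *round* them, that is, to find coordinates in which they resemble a ball. We reduce this to rounding a norm $f$ with $\kappa^{-1}\|x\|\le f(x)\le\|x\|$.

A change of coordinates has $d^2$ entries, so we keep it *implicitly*. We store about $d^\gamma$ vectors, from which any entry can be recomputed by polynomially many queries. One such implicit matrix lowers the aspect ratio from $\kappa$ to $\kappa^{1-c}$. Finding the vectors is itself a convex problem, but one whose aspect ratio is at most $\sqrt\kappa$. Both tasks are handled recursively, and the recursion has depth $O(\log\log\kappa)$.

## 4 Storing a Matrix in a Vector

We now describe how the stored vectors are chosen. Let $P\ge d$ be an integer larger than a suitable absolute constant. Let $f$ be a norm with $f(x)\le\|x\|$. By John's theorem there is a positive definite matrix $Q$, unknown to the algorithm, such that

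$$f(v)^2\le v^\top Qv\le d\,f(v)^2\qquad\text{for all }v.$$

For a matrix $D\succeq I$, let $N(D,\theta)$ be the number of eigenvalues of $D^{-1}Q$ which exceed $\theta$. This counts the steep directions of $f$ that $D$ has not yet accounted for. We will reduce it by adding outer products of gradients to $D$.

Fix $\delta\le P^{-100}$. Suppose we have a matrix $U$ and an integer $1\le\alpha\le1/\delta$ with

$$\|w\|/\alpha\le\max\{f(Uw),\,\delta\|Uw\|\}\le\|w\|\qquad\text{for all }w.\tag{2}$$

Set $n=\alpha^2P^8$, $\eta=\delta^{16}$, $r=\eta^7$ and $\sigma=\eta^{10}$. Let $b(\cdot)$ be a fixed map which estimates $\nabla f$. A *batch* is generated in three steps.

1. Draw independent standard Gaussian vectors $z_1,\dots,z_n,\omega_1,\omega_2$, and set $y=\frac1{\alpha P}U^{-\top}\omega_1+\delta\omega_2$.
2. Find a point $\hat x$ which minimizes, to within $\delta^{650}$, the function
$$\frac1n\sum_{j=1}^nf(x+z_j)+\frac{\delta^2}2\|x\|^2-\langle y,x\rangle.\tag{3}$$
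3. Draw independent uniform unit vectors $\xi_j$ and uniform $u_j^\pm\in[-\sigma,\sigma]^d$. Set $q_j^\pm=\hat x+z_j\pm r\xi_j+u_j^\pm$ and $b_j^\pm=b(q_j^\pm)$.

Given the randomness, all $2n$ vectors $b_j^\pm$ can be recomputed from the single vector $\hat x$. We call the batch *accurate* if step 2 attains its accuracy and $\|b_j^\pm-\nabla f(q_j^\pm)\|\le\sigma$ for all $j$ and both signs.

**Theorem 2.** *Fix $D\succeq I$, and let $D'=D+\delta^{-34}\sum_{j,\pm}b_j^\pm(b_j^\pm)^\top$. With probability $1-O(1/P)$, either the batch is not accurate, or*

$$\det D'\ \ge\ \delta^{-N(D,\sqrt\delta)/8}\,\det D.$$

To see the idea, think of a piecewise linear $f$. Around a typical point all the samples $x+z_j$ may lie on one linear piece, and then they reveal only one gradient. The minimizer of (3) is different, because it must be held in place by kinks in all the steep directions. We show that each sample supplies essentially one of these kinks, so many different samples are involved. We also show that a simple kink can be seen by stepping across it in a random direction. Each of these samples therefore contributes a gradient which the others do not explain.

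## 5 Summary and Open Questions

We showed that high-accuracy convex optimization does not require sending or storing matrices, if one accepts a slightly superpolynomial number of rounds. Consequently, a span assumption cannot be replaced by a bound of $d^{1+\gamma}$ on the memory so as to give $\mathrm{poly}(1/\epsilon)$ lower bounds at all accuracies. The algorithm relies on its queries being answered by one fixed convex function, which an adversarial separation oracle does not provide.

The main remaining question is whether $\mathrm{poly}(d,\log(1/\epsilon))$ queries suffice with subquadratic memory. A second is whether the memory can be lowered to $\tilde O(d)$. Finally, we reduce the randomness non-constructively, and an explicit generator would be of interest.

## A Proofs

### A.1 Proof of Theorem 2

We first show that curvature in a direction $v$ is rarely hidden from two nearby subgradients.

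**Lemma 1.** *Let $g$ be smooth, convex and $1$-Lipschitz on $\mathbb R^d$. Fix $x$, a vector $v$ with $\|v\|\le1$, and $\eta\in(0,1)$, and let $r=\eta^7$. Let $p\sim\mathcal N(x,I)$, and let $\xi$ be an independent uniform unit vector. Let $\mathcal E$ be the event that $g$ has $\eta^9$-subgradients $c^\pm$ at $p\pm r\xi$ which both satisfy $|\langle c^\pm,v\rangle|\le\eta$. Then*

$$\mathbb E\big[v^\top\nabla^2g(p)v\cdot\mathbf 1_{\mathcal E}\big]\le50\sqrt d\,\eta.$$

*Proof.* Assume $v\ne0$, and let $\hat v=v/\|v\|$ and $W=\hat v^\top\nabla^2g(p)\hat v$. Along any line parallel to $v$, the function $\langle\nabla g,\hat v\rangle$ is nondecreasing with derivative $W$. The one-dimensional Gaussian density is below $1/2$, so for every $c>0$,

$$\mathbb E\big[W\,\mathbf 1\{|\langle\nabla g(p),\hat v\rangle|\le c\}\big]\le c.\tag{4}$$

In particular, $\mathbb EW\le1$.

Write $\xi=\hat v\cos\theta+\xi'\sin\theta$, where $\xi'\perp v$ is a unit vector. The angle $\theta\in[0,\pi]$ is independent of $\xi'$ and has density at most $\sqrt d$. Condition on $\xi'$ and on the component of $p$ orthogonal to $\mathrm{span}(v,\xi')$. Restrict $g$ to the resulting affine plane, and project all subgradients onto this span.

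Let $\Gamma(p)$ be the planar convex set of $3r$-subgradients at $p$. It contains $\nabla g(p)$ and $c^\pm$. Call $p$ *fat* if $\Gamma(p)$ contains a disk of radius $2\eta^2$.

*Fat points.* If $c$ is within $\eta^2$ of the center of that disk, then for all $w$,

$$g(w)-\langle c,w-p\rangle\ge g(p)-3r+\eta^2\|w-p\|.$$

So $c=\nabla g(w)$ for some $w$ within $R=3r/\eta^2$ of $p$. Hence the integral of $\det\nabla^2g$ over the disk of radius $R$ about $p$ is at least $\pi\eta^4$. Its integral over the whole plane is at most $\pi$, because $\nabla g$ maps into the unit disk and is injective where the Hessian is nonsingular.

A maximal disjoint family of these disks thus has at most $\eta^{-4}$ members, and the doubled disks cover all fat points. The Lebesgue integral of $W$ over a disk of radius $2R$ is at most $8R$. Therefore fat points contribute at most $8R\eta^{-4}=24\eta$ to $\mathbb EW$.

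*Other points.* The width of a planar convex set is at most three times its inradius. So $\Gamma(p)$ lies in a strip of width $6\eta^2$, parallel to a unit vector $a$ which does not depend on $\theta$. The event $|\langle a,\xi\rangle|<\eta$ has conditional probability at most $\pi\sqrt d\,\eta$, and contributes at most that much to $\mathbb EW$.

Otherwise, orient $a$ so that $\langle a,\xi\rangle\ge\eta$. On $\mathcal E$ we have $c^\pm-\nabla g(p)=s_\pm a$, up to errors of norm $6\eta^2$. The subgradient inequalities give

$$\pm\langle c^\pm-\nabla g(p),\xi\rangle\ge-\eta^9/r=-\eta^2,$$

so $s_+\ge-7\eta$ and $s_-\le7\eta$. It follows that $\nabla g(p)$ is within $13\eta$ of the segment $[c^-,c^+]$, and hence $|\langle\nabla g(p),\hat v\rangle|\le14\eta/\|v\|$.

Using (4) for this last case, the expectation in the lemma is at most

$$\|v\|^2\big(24\eta+\pi\sqrt d\,\eta+14\eta/\|v\|\big)\le50\sqrt d\,\eta.\qquad\square$$

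We now prove the theorem. Throughout, "likely" means with probability $1-O(1/P)$. Note that $n\le\delta^{-3}$ and $Q\preceq dI$.

**Step 1: An ideal experiment.** Let $\tilde f$ be the convolution of $f$ with a Gaussian so narrow that $f\le\tilde f\le f+\delta^{650}$. It is smooth and convex, has bounded Hessian, and satisfies $\langle\nabla\tilde f(p),w\rangle\le f(w)$ for all $p,w$. Put

$$\Psi(x)=\frac1n\sum_j\tilde f(x+z_j)+\frac{\delta^2}2\|x\|^2,$$

and let $x$ be the solution of $\nabla\Psi(x)=y$.

If step 2 of the batch attains its accuracy, strong convexity gives $\|\hat x-x\|\le\sigma^2$. Replacing $\hat x$ by $x$ then changes the conditional law of the points $q_j^\pm$ by at most $n\sqrt d\,\sigma$ in total variation. We may therefore assume that $\hat x=x$.

Define

$$A_j=\tfrac1n\nabla^2\tilde f(x+z_j),\qquad H=\delta^2I+\sum_jA_j,\qquad H_j=H-A_j.$$

The Jacobian of $x$ as a function of $y$ is $H^{-1}$. The eigenvalues of $H^{-1/2}A_jH^{-1/2}$ lie in $[0,1)$. Let $\mu_j$ be the largest, let $\rho_j$ be the sum of the others, and put $\tau_j=1/(1-\mu_j)$.

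**Step 2: The Hessian is large in the steep directions.** We claim that it is likely that

$$\delta^2\,\mathrm{tr}(QH^{-1})\le\delta^{0.9}.\tag{5}$$

Condition on $\omega_1$, and assume the likely event $\|\omega_1\|\le P/2$. By (2),

$$\langle y,x\rangle\le\tfrac12f(x)+\delta\|x\|\big(\tfrac12+\|\omega_2\|\big).$$

Comparing the values of $\Psi-\langle y,\cdot\rangle$ at $x$ and at $0$ now gives

$$f(x)\le2+\frac4n\sum_j\|z_j\|+\big(\tfrac12+\|\omega_2\|\big)^2.$$

By Gaussian integration by parts in $\omega_2$,

$$\delta\,\mathbb E\,\mathrm{tr}(QH^{-1})=\mathbb E\langle Qx,\omega_2\rangle\le d\,\mathbb E\big[f(x)\|\omega_2\|\big]=O(d^{5/2}).$$

Markov's inequality yields (5).

**Step 3: Each sample is dominant in at most one direction.** Let $\Sigma$ be the covariance of $y$, so that $\omega=\Sigma^{-1/2}y$ is standard Gaussian. Fix $z_1,\dots,z_n$, and regard

$$G=\tfrac1n\Sigma^{-1/2}\nabla\tilde f(x+z_j)$$

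as a function of $\omega$. By (2) we have $\|U^\top\nabla\tilde f\|\le1$. Since $\Sigma^{-1}\preceq(\alpha P)^2UU^\top$, it follows that $\|G\|\le\nu:=\alpha P/n$.

The Jacobian $J$ of $G$ is similar to $A_jH^{-1}$. Hence $\mathrm{tr}J\ge0$ and $\rho_j^2\le(\mathrm{tr}J)^2-\mathrm{tr}(J^2)$. We use the Gaussian identity

$$\mathbb E(\langle\omega,G\rangle-\mathrm{tr}J)^2=\mathbb E\|G\|^2+\mathbb E\,\mathrm{tr}(J^2),$$

which holds for every bounded Lipschitz vector field [18, Section 1.3]. It gives

$$\mathbb E\rho_j^2\le\mathbb E\|G\|^2+2\,\mathbb E[\langle\omega,G\rangle\,\mathrm{tr}J]\le\nu^2+2\nu\,\mathbb E[\|\omega\|\,\mathrm{tr}J].$$

One more integration by parts shows that

$$\mathbb E[\|\omega\|\,\mathrm{tr}J]=\mathbb E\big\langle G,\ \|\omega\|\omega-\omega/\|\omega\|\big\rangle\le(d+1)\nu.$$

Thus $\sum_j\mathbb E\rho_j^2\le(2d+3)n\nu^2=O(P^{-5})$, and the following event is likely:

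$$\mathcal G=\big\{\|\omega\|\le P\ \text{ and }\ \rho_j\le P^{-2}\text{ for all }j\big\}.$$

**Step 4: Leaving out one sample.** Let $\mathbb E_j$ denote expectation in a modified experiment, in which $x$ is computed with the $j$-th term of $\Psi$ deleted. All other quantities, including $\mathcal G$, remain the same functions of $x$ and of the variables $z_i,\xi_i,u_i^\pm$. In this experiment $(z_j,\xi_j)$ is independent of $x$ and of the other samples.

Let $\pi_y$ be the density of $y$. Given $z_1,\dots,z_n$, the density of $x$ in the original experiment is $\pi_y(\nabla\Psi(x))\det H$. In the modified experiment it is

$$\pi_y\big(\nabla\Psi(x)-\tfrac1n\nabla\tilde f(x+z_j)\big)\det H_j.$$

On $\mathcal G$, the ratio of the first factors is at most $e^{\nu P+\nu^2/2}\le2$. Also, $\det H/\det H_j\le\tau_j/(1-\rho_j)\le2\tau_j$. So for every event $\mathcal E$,

$$\Pr(\mathcal G\cap\mathcal E)\le4\,\mathbb E_j[\tau_j\mathbf 1_{\mathcal E}].\tag{6}$$

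Integration by parts in $z_j$ gives $\mathbb E_j\,\mathrm{tr}A_j\le\sqrt d/n$. Applying (6) to the event $\tau_j<P^{-2}\,\mathrm{tr}A_j$ and summing over $j$, we find that it is likely that

$$\mathrm{tr}A_j\le P^2\tau_j\qquad\text{for all }j.\tag{7}$$

Let $D_j$ be $D'$ with the two terms of sample $j$ removed. Call $j$ *active* if

$$\mathrm{tr}(D_j^{-1}A_j)\ge\delta^{15}\tau_j.$$

Let $\mathcal E_j$ be the event that the batch is accurate, $j$ is active, and $\|b_j^\pm\|_{D_j^{-1}}\le\eta/2$ for both signs.

Write $D_j^{-1}=\sum_{i=1}^dv_iv_i^\top$ with $\|v_i\|\le1$. Under $\mathbb E_j$, the vectors $v_i$ and the point $x$ are independent of $(z_j,\xi_j)$. On $\mathcal E_j$, the vectors $\nabla f(q_j^\pm)$ are $\eta^9$-subgradients of $\tilde f$ at $x+z_j\pm r\xi_j$, and their inner products with each $v_i$ are at most $\eta$ in absolute value. By (6) and Lemma 1,

$$\sum_j\Pr(\mathcal G\cap\mathcal E_j)\le4\delta^{-15}\sum_j\sum_i\mathbb E_j\big[v_i^\top A_jv_i\,\mathbf 1_{\mathcal E_j}\big]\le200\,d^{3/2}\delta.$$

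So it is likely that no $\mathcal E_j$ occurs. Suppose this holds and the batch is accurate, and add the samples to $D$ one at a time. Just before sample $j$ is added, the current matrix is at most $D_j$. Hence each active sample multiplies the determinant by at least $\delta^{-34}\eta^2/4\ge1/\delta$, and

$$\det D'/\det D\ge\delta^{-\#\{\text{active samples}\}}.\tag{8}$$

**Step 5: Many samples are active.** Assume $\mathcal G$, (5) and (7). We claim that at least $k=N(D',\delta^{0.8})$ samples are active. Suppose not.

Let $a_j=\sqrt{\mu_j}\,H^{1/2}o_j$, where $o_j$ is a top unit eigenvector of $H^{-1/2}A_jH^{-1/2}$. Then

$$0\preceq A_j-a_ja_j^\top\preceq P^{-2}H,\qquad1+a_j^\top H_j^{-1}a_j=\tau_j.$$

There is a $k$-dimensional subspace on which $v^\top Qv>\delta^{0.8}v^\top D'v$ for $v\neq 0$. Choose a unit vector $v$ in it which is orthogonal to $a_j$ for every active $j$. Then $\|v\|_Q>\delta^{0.4}$ and $v^\top D'v\le1/\delta$. The second bound implies $D_j^{-1}\succeq(D')^{-1}\succeq\delta vv^\top$, so

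$$v^\top A_jv\le\delta^{14}\tau_j\qquad\text{for every inactive }j.\tag{9}$$

Let $\mathcal J$ consist of the active samples and those with $\mu_j\ge1/2$. Since $\sum_j\mu_j\le d$, we have $|\mathcal J|\le3d$. Let $\bar H$ be obtained from $H$ by replacing $A_j$ with $a_ja_j^\top$ for each $j\in\mathcal J$. Then $\bar H\succeq H/2$ and $\bar H\succeq\delta^2I$, and

$$v=\delta^2\bar H^{-1}v+\sum_{j\notin\mathcal J}\bar H^{-1}A_jv+\sum_{j\in\mathcal J\text{ inactive}}\bar H^{-1}a_j\langle a_j,v\rangle.$$

We bound the three kinds of terms.

- By (5), $\|\delta^2\bar H^{-1}v\|_Q^2\le\delta^2\,\mathrm{tr}(Q\bar H^{-1})\cdot\delta^2v^\top\bar H^{-1}v\le2\delta^{0.9}$.
- If $j\notin\mathcal J$, then $A_j\preceq\bar H$ and $\tau_j\le2$. By (9), $\|\bar H^{-1}A_jv\|\le\delta^{-1}\|A_j^{1/2}v\|\le\sqrt2\,\delta^6$.
- If $j\in\mathcal J$ is inactive, then $\delta^2I\preceq\bar H-a_ja_j^\top\preceq H_j$. The Sherman–Morrison formula gives $\|\bar H^{-1}a_j\|\le\|a_j\|/(\delta^2\tau_j)$. By (7) and (9), $\|a_j\|\le P\sqrt{\tau_j}$ and $|\langle a_j,v\rangle|\le\delta^7\sqrt{\tau_j}$. So this term has norm at most $P\delta^5$.

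Altogether,

$$\|v\|_Q\le\sqrt2\,\delta^{0.45}+\sqrt d\,nP\delta^5\le\delta^{0.4},$$

which is a contradiction.

**Step 6: Conclusion.** Let $N=N(D,\sqrt\delta)$. If $k\ge N/2$, the theorem follows from (8). Otherwise, compare the sorted eigenvalues of $D^{-1}Q$ and $(D')^{-1}Q$. None of them increases, and at least $N/2$ drop from above $\delta^{0.5}$ to at most $\delta^{0.8}$. Hence $\det D'/\det D\ge\delta^{-0.15N}\ge\delta^{-N/8}$. $\square$

### A.2 Proof of Theorem 1

Let $s=\lceil1/\gamma\rceil$ and $\ell_0=C_0100^s$, where $C_0$ is a large absolute integer. Set

$$P=d+\lceil\log(1/\epsilon)\rceil+\ell_0^3,\qquad t=\lceil640\,d^\gamma\rceil.$$

For now we let the algorithm read a tape of independent random variables, which does not count as memory. A random object can then be regenerated from its address on the tape. We remove the tape at the end.

An *oracle* for a function is a deterministic subroutine which returns its value up to a small error. A matrix is *implicit* if a deterministic subroutine computes its entries from stored data, the tape and oracle calls. Numbers have $O(L)$ bits, and each randomized step will fail with probability at most $\beta$. The parameters $L$ and $\beta$ are fixed below, and satisfy $L,\log(1/\beta)\le P^2$.

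#### Two standard tools

**Lemma 2.** *If the entries of a $d\times d$ integer matrix have $O(L)$ bits, where $L\ge\log d$, and are given by a deterministic subroutine, then its determinant can be computed exactly with $\mathrm{poly}(d,L)$ calls and $O(dL)$ extra bits.*

*Proof.* Modulo a prime $p>d$, the traces of the first $d$ powers of the matrix can be computed by matrix-vector products while storing $O(d)$ residues. Newton's identities then give the determinant modulo $p$. The determinant has $O(dL)$ bits, so it can be assembled by Chinese remaindering from primes of $O(\log(dL))$ bits. $\square$

By Cramer's rule, the inverse of an implicit matrix is implicit. If $D\succ0$ is implicit, then so is a matrix $T$ with $T^\top DT=I$. Indeed, let $D_{[j]}$ be the leading $j\times j$ block of $D$. We may take the $j$-th column of $T$ to be $D_{[j]}^{-1}e_j/\big((D_{[j]}^{-1})_{jj}\big)^{1/2}$, padded with zeros.

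**Lemma 3** (cf. [11]). *Let $g$ be convex and $1$-Lipschitz, and let $q$ be uniform in a cube of side $2\sigma$. Let $b(q)$ be the vector of forward differences at $q$ with step $\Delta=\beta\sigma\zeta/(2d)$, computed from values with error at most $\zeta\Delta/(4d)$. Then $\|b(q)-\nabla g(q)\|\le\zeta$ with probability at least $1-\beta$.*

*Proof.* The exact $i$-th difference lies between $\partial_ig(q)$ and $\partial_ig(q+\Delta e_i)$. Since $\partial_ig$ is monotone along $e_i$ and bounded by $1$, the expected gap is at most $\Delta/\sigma$. By Markov's inequality, the gaps sum to at most $\zeta/2$ with probability $1-\beta$. The errors in the values add at most $\zeta/2$. $\square$

In particular, the projected subgradient method can be run from function values. It stores $O(1)$ vectors. Its number of queries is polynomial in $d$, the Lipschitz constant, the diameter of the domain and the inverse accuracy.

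#### The recursion

We define two procedures which call each other.

- $\mathrm{Min}(\ell)$ receives an oracle for a convex function $\phi$ which is $P^\ell$-Lipschitz on $2P^\ell\mathcal B$ and satisfies $\{\phi\le\phi(0)+1\}\subseteq P^\ell\mathcal B$. It returns a minimizer to within $P^{-\ell}$.
- $\mathrm{Round}(\ell)$ receives an oracle for a norm $f$ with $P^{-\ell}\|x\|\le f(x)\le\|x\|$. It returns an implicit matrix $T$ with $P^{-\min\{\ell,\ell_0\}}\|w\|\le f(Tw)\le\|w\|$.

All calls will have $\ell\log P\le P^2$.

**Lemma 4.** *There is an absolute constant $C_1$ such that $\mathrm{Min}(\ell)$ can be carried out with $O(1)$ stored vectors and $P^{O(\ell_0)}$ operations. Each operation is an evaluation of $\phi$, a call to $\mathrm{Round}(C_1\ell)$, or an evaluation of an entry of the most recent matrix. The oracles passed to $\mathrm{Round}$ cost $O(L)$ evaluations of $\phi$.*

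*Proof.* If $\ell\le\ell_0$, use the subgradient method. Otherwise set

$$M_1=32dP^{\ell_0},\qquad M=2\sqrt d\,M_1,\qquad\zeta=\frac{P^{-\ell}}{4(M+1)},$$

and note that $\zeta\ge P^{-O(\ell)}$. We work in phases, starting from the origin. A phase starting at $x_0$ picks a level $c\in[\phi(x_0)+\zeta/2,\ \phi(x_0)+2\zeta]$. It defines

$$K=\{\phi\le c\},\qquad S(x)=(K-x)\cap(x-K),$$

and finds a point $x$ with $K-x\subseteq M\,S(x)$.

*Progress of a phase.* Let $x^*$ be a minimizer, with value $\phi^*$. The inclusion above gives $x-(x^*-x)/M\in K$. By convexity,

$$\phi(x)-\phi^*\le\frac M{M+1}\big(\phi(x_0)-\phi^*+2\zeta\big).$$

Thus all levels stay below $\phi(0)+1$, and $O(M\ell\log P)$ phases reach accuracy $P^{-\ell}$.

*Finding $x$.* Start with $x=x_0$. Apply $\mathrm{Round}$ to a multiple of the norm whose unit ball is $S(x)$. After rescaling, this gives $T$ with

$$T\mathcal B\subseteq S(x)\subseteq P^{\ell_0}T\mathcal B.$$

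The gauge $\psi$ of $T^{-1}(K-x)$ is convex and $1$-Lipschitz. Run the subgradient method for $\psi$ on each facet of $[-1,1]^d$. There are two possible outcomes.

The first is that $\psi\ge1/(2M_1)$ on all facets. Then $K-x\subseteq M\,S(x)$, and the phase ends.

The second is a point $w$ on a facet with $\psi(w)\le1/M_1$. Then $u=M_1Tw$ lies in $K-x$, and its norm with respect to $S(x)$ is at least $32d$. We move to $x'=x+u/(4d)$. By convexity,

$$S(x')\supseteq\Big(1-\frac1{2d}\Big)S(x)+\frac1{4d}[-u,u].$$

Every chord of $S(x)$ parallel to $u$ has length at most $\|u\|/(16d)$. So the projection of $S(x)$ onto $u^\perp$ has volume at least $16d\,\mathrm{vol}\,S(x)/\|u\|$. Since $(1-\frac1{2d})^d\ge\frac12$, we get $\mathrm{vol}\,S(x')\ge4\,\mathrm{vol}\,S(x)$.

Even after $x'$ is rounded to the working precision, the volume doubles and the inradius shrinks by a factor of at most $4^{1/d}$. Initially $S(x_0)\supseteq\frac12\zeta P^{-\ell}\mathcal B$, and always $S(x)\subseteq2P^\ell\mathcal B$. Hence a phase has $O(d\ell\log P)$ moves, and the inradius stays above $P^{-O(\ell)}$. This determines $C_1$.

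Finally, the gauges of $K-x$ and $S(x)$ are evaluated by bisection. Since $\phi(x_0)\le c-\zeta/2$, an error $e$ in $\phi$ displaces the boundary of $K$ by $O(P^\ell e/\zeta)$. The error in the gauges is therefore $P^{O(\ell)}e$. $\square$

We now define $\mathrm{Round}(\ell)$. If $\ell\le\ell_0$, it returns $I$. Otherwise let

$$h=\lfloor\ell/\ell_0\rfloor,\qquad\delta_i=P^{-100^{s+1-i}h}\quad(i=1,\dots,s).$$

Then $P^{-\ell/C_0}\le\delta_i\le P^{-100}$ and $\delta_{i-1}=\delta_i^{100}$. Start from $D=I$. In stage $i$, with $\delta=\delta_i$, repeat the following $t$ times: generate $\lceil\log(1/\beta)\rceil$ independent batches, and replace $D$ by the matrix $D'$ of largest determinant among them.

Each batch is generated as follows.

- A matrix $U$ satisfying (2), with $\alpha=\min\{1/\delta,P^{\ell_0}\}$, is obtained by calling $\mathrm{Round}(\log_P(1/\delta))$ on the norm $\max\{f,\delta\|\cdot\|\}$. It is discarded once $y$ has been computed.
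- If one of the Gaussian vectors has norm above $1/\delta$, the batch is abandoned and counted as inaccurate. This has probability $O(1/P)$. Otherwise (3) is a valid input to $\mathrm{Min}(650\log_P(1/\delta))$, which gives $\hat x$.
- The map $b(\cdot)$ is that of Lemma 3, with $\zeta=P^{-\ell}\le\sigma$.

Taking $C_0\ge1300\,C_1$, every call to $\mathrm{Round}$ made here has parameter at most $\ell/2$. The matrix $D$ is implicit, and is described by at most $st$ vectors $\hat x$ together with their tape addresses.

**Lemma 5.** *Unless a randomized step fails, the final matrix $D$ satisfies*

$$\tfrac12P^{-\ell}\|v\|_D\le f(v)\le P^{-25h}\|v\|_D\qquad\text{for all }v.$$

*Proof.* By Theorem 2, each batch gives the stated growth of the determinant with probability at least $1/2$. So each selected batch does so with probability at least $1-\beta$.

Every vector $b_j^\pm$ is within $P^{-\ell}$ of a subgradient of $f$. Hence $|\langle b_j^\pm,v\rangle|\le2f(v)$, and $b_j^\pm(b_j^\pm)^\top\preceq4Q$. A stage with parameter $\delta$ therefore adds to $D$ at most

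$$8tn\,\delta^{-34}Q\preceq\delta^{-38}Q/d.\tag{10}$$

Let $k_i$ be the value of $N(D,\sqrt{\delta_i})$ after stage $i$, and let $k_0=d$. At the start of stage $i$, at most $k_{i-1}$ eigenvalues of $D^{-1}Q$ exceed $\delta_i^{50}$, and none exceeds $d$. By (10), the stage multiplies $\det D$ by at most

$$(1+\delta_i^{-38})^{k_{i-1}}\,(1+\delta_i^{12}/d)^d\le\delta_i^{-39k_{i-1}-1}.$$

On the other hand, $N(D,\sqrt{\delta_i})$ never increases during the stage, so the determinant grows by a factor of at least $\delta_i^{-tk_i/8}$. Comparing the two bounds,

$$k_i\le\frac{320\max\{k_{i-1},1\}}t\le\frac{\max\{k_{i-1},1\}}{2d^\gamma}.$$

The $k_i$ are integers, so $k_s=0$. This means that $Q\preceq P^{-50h}D$, which is the upper bound. For the lower bound, (10) gives

$$\|v\|_D^2\le\|v\|^2+2\delta_1^{-38}f(v)^2\le4P^{2\ell}f(v)^2.\qquad\square$$

To finish $\mathrm{Round}(\ell)$, take an implicit $T_1$ with $T_1^\top DT_1=P^{50h}I$. By Lemma 5, the norm $w\mapsto f(T_1w)$ is a valid input to $\mathrm{Round}(\ell-h)$. If that call returns $T_2$, we return $T_1T_2$.

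#### The top-level call

Put $\lambda(x)=\max\{1,\|x\|\}$, and define

$$\phi(x)=\lambda(x)\,F\big(x/\lambda(x)\big)+2\big(\lambda(x)-1\big).$$

The function $(x,\lambda)\mapsto\lambda F(x/\lambda)+2\lambda$ is convex on $\{\|x\|\le\lambda\}$ and nondecreasing in $\lambda$, so $\phi$ is convex. It is $O(1)$-Lipschitz, agrees with $F$ on $\mathcal B$, and satisfies

$$\phi(x)\ge F\big(x/\lambda(x)\big)+\lambda(x)-1.$$

We run $\mathrm{Min}(\ell_*)$ on $\phi$ with $\ell_*=\lceil\log_P(4/\epsilon)\rceil$, and return $x/\lambda(x)$. Note that $\log(2+\ell_*)=O(\Lambda)$.

**Queries.** Let $q(\ell)$ bound the number of oracle calls needed to run $\mathrm{Round}$ with parameter at most $\ell$, or to evaluate an entry of its output. Since $n\le P^{2\ell_0+8}$, an entry of $D$ or $T_1$ costs $P^{O(\ell_0)}$ calls, and so does a value of (3). With Lemma 4, this gives

$$q(\ell)\le P^{O(\ell_0)}\,q(\ell-h),\qquad h\ge\frac\ell{2\ell_0}.$$

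The recursion has depth $O(\ell_0\Lambda)$, and the total number of queries is $P^{O(\ell_0^2\Lambda)}$. This also bounds the number of randomized steps. So for some $\beta=P^{-O(\ell_0^2\ell_*)}$, all of them succeed with probability at least $0.9$. A run which exceeds the stated resource bounds is aborted.

**Precision.** Each oracle built in a call with parameter $\ell$ is obtained from the oracle of that call by averaging, adding explicit terms, taking a maximum, bisection, or a linear change of variables. All the points, matrices and inverses involved have norm $P^{O(\ell)}$. So each level multiplies the error by $P^{O(\ell)}$, and Lemmas 3 and 4 only require error $\beta P^{-O(\ell)}$.

The parameters along a chain of nested calls sum to $O(\ell_0\ell_*)$. Hence it suffices to take

$$L=O(\ell_0^2\,\ell_*\log P)\le2^{O(1/\gamma)}\log(d/\epsilon).$$

Our choice of $P$ ensures $L\le P^2$. The vectors $b_j^\pm$ are defined as the computed finite-precision outputs. The entries of $D$ are therefore exactly the same at every recomputation, as Lemma 2 requires.

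**Memory.** At any moment, the running calls and the stored factors $T_1$ form a single chain of length $O(\ell_0\Lambda)$, because earlier outputs of $\mathrm{Round}$ have been discarded. Each link stores $O(st)$ vectors and tape addresses. An oracle evaluation passes once along this chain at any time, and uses $O(dL)$ bits of workspace per link by Lemma 2. The total is

$$O(\ell_0\Lambda\cdot st\cdot dL)\le2^{O(1/\gamma)}\,\Lambda\,d^{1+\gamma}\log(d/\epsilon).$$

**Removing the tape.** We follow Newman's argument [16]. Queries are rounded toward the origin onto a grid of $2^{O(dL)}$ points of $\mathcal B$, and answers have $O(L)$ bits. So there are at most $\exp(2^{O(dL)})$ possible tables of answers. Two objectives with the same table differ by at most $\epsilon/4$ everywhere, so it suffices to succeed to accuracy $\epsilon/2$ on one objective per table.

Draw $2^{O(dL)}$ independent tapes. By Hoeffding's inequality and a union bound, there is a fixed list of this length such that, for every table, at least $2/3$ of the tapes succeed. We build this list into the algorithm. It then draws and stores only an index into the list, which takes $O(dL)$ bits.

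Finally, in the distributed setting the rounded average of the rounded local values is an oracle for $F$ of the kind used above. Each message is a grid point or a single number, and so has $O(dL)$ bits. This completes the proof of Theorem 1. $\square$
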